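\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The optimal speedup of a hybrid agent for quantum-accessible reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybrid learning agent searches for rewards with amplitude amplification and updates its policy after each success. If its classical counterpart needs on average $\av{T}_c$ epochs and $\av{J}$ rewards, it needs at most $\alpha_s\sqrt{\av{T}_c\av{J}}$ oracle calls, with $\alpha_s=\pi/4$ for known and $\alpha_s=9/4$ for unknown winning probabilities. In this paper, we determine the best possible constant for learning from many rare rewards. It is $\alpha_s=1/2$, which is strictly less than any algorithm achieves for a single search. Our agent attains it by staying in a superposition of having found different numbers of rewards. It needs no information about the winning probabilities $Q_j$, and its rewarded histories have exactly the classical distribution. Its average number of calls is $\frac12\sum_jQ_j^{-1/2}$ plus a correction of order $(\sum_jQ_j^{-3/2})^{1/3}+J$. We prove that both the leading term and the cube-root term are necessary. In particular, $J$ searches among $N$ items each take $\frac12J\sqrt N+\Theta(J^{1/3}\sqrt N)+O(J)$ calls on average, whether or not each search depends on the result of the previous one.
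\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning (RL), the scarce resource is often the number of interactions with the environment \cite{Sutton}. If the environment can be accessed in superposition \cite{Dunjko}, amplitude amplification \cite{Grover,Boyer} reduces this number, as has been shown in a photonic experiment \cite{Saggio}.

Hamann and W\"olk \cite{HW} quantified the gain for agents that learn only from rewarded epochs. Their hybrid agent amplifies until it finds a reward, updates its policy, and starts again. It collects the same rewards, in distribution, as the underlying classical agent, and needs on average at most
\begin{equation}\label{eq:HW}
\alpha_o\,\alpha_s\sqrt{\av{T}_c\av{J}}
\end{equation}
epochs. Here $\av{T}_c$ is the classical learning time, $\av J$ is the number of rewards needed, and $\alpha_o$ is the number of epochs per oracle call. The constant $\alpha_s$ comes from the search routine. They quote $\pi/4$ for known and $9/4$ for unknown winning probability.

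Better search routines lower $\alpha_s$. For a fixed number of calls, Grover's algorithm is exactly optimal \cite{Zalka}. However, stopping it early and restarting gives about $0.69$ on average for known winning probability \cite{Boyer}, and Fang and Heunen improve on this with weak measurements \cite{FH}. All these improvements keep the alternation between searching and updating. The alternation looks unavoidable, since the next search is not even defined until the present one has succeeded.

In this paper, we ask what the alternation costs. We show that the optimal constant for many rare rewards is $\alpha_s=1/2$, that it can be reached without knowing the winning probabilities, and that it cannot be reached by finishing one search after another. We also determine the order of the first correction. For $J$ equally rare rewards, it is the cost of $\Theta(J^{1/3})$ additional searches.

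The reason for the gain is simple. With winning probability $Q$, the success probability of Grover's algorithm grows like $\sin^2(2\sqrt Q\,t)$. It grows slowly at the beginning and at the end, and reaches the rate $2\sqrt Q$ only halfway. An agent whose progress is spread coherently over many rewards can work at this rate all the time.

Several earlier ideas enter. The leading term of our lower bound is the adversary bound \cite{Ambainis} in the Las Vegas form of Belovs and Yolcu \cite{BY}. Las Vegas complexity is an idealized cost, and its generic conversion into an algorithm with error $\epsilon$ loses a factor of order $\epsilon^{-2}$ \cite{BY,BJY}. Our basic step, a walk on a counter register, can be viewed as a transducer \cite{BJY} and is related to the counter constructions of Refs.~\cite{BJ,ARZ}. Scattering of wave packets was used for query algorithms in Ref.~\cite{FGG}. Closest in spirit, Carolan and Childs \cite{CC} recently showed that a wave packet attains the adversary constant for ordered search. Cube-root corrections are familiar from wave packets on spin chains \cite{OL}. Our lower bounds purify the input as in Ref.~\cite{Zhandry}, and the one for agents with errors is a multiplicative adversary argument \cite{Spalek} that locates the threshold in the direct product theorem for search \cite{KSW}. To our knowledge, it is new that real calls attain the constant $1/2$ for adaptive searches of unknown difficulty, and so are both bounds on the correction.

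We fix the classical setting in Sec.~\ref{sec:rl} and the quantum access in Sec.~\ref{sec:qrl}. The agent is described in Sec.~\ref{sec:agent} and analyzed in Sec.~\ref{sec:analysis}, which also contains the lower bounds. Section~\ref{sec:end} concludes. Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

\section{Classical reinforcement learning}\label{sec:rl}

We use the setting of Ref.~\cite{HW}. The environment is deterministic and strictly epochal. In each epoch the agent plays a sequence of actions $a$ from a finite set, and this sequence determines the outcome $f(a)$, which consists of the percepts and a reward $r(a)\ge0$. The epoch is \emph{rewarded} if $r(a)>0$. The \emph{rewarded history} $h_r$ is the list of rewarded epochs.

The policy of the agent is an arbitrary function of its rewarded history. After $j-1$ rewards, the agent draws $a$ from a distribution $\Pi_j$ and wins with probability
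\begin{equation}
Q_j=\sum_{a:\,r(a)>0}\Pi_j(a).
\end{equation}
Learning ends after $J$ rewards, where $J$ is decided by a stopping rule that depends on the rewarded history so far. We assume that $J$ is finite with probability one and that
\begin{equation}\label{eq:Qrange}
0<Q_j\le 2/5\qquad (1\le j\le J).
\end{equation}
This covers the rule of Ref.~\cite{HW}, which stops when the winning probability reaches a threshold below $0.3964$.

The $j$-th reward takes on average $1/Q_j$ epochs, whichever rewarded sequence $a_j$ produces it. A rewarded history has the probability
\begin{equation}\label{eq:ph}
p(h_r)=\prod_{j=1}^J\frac{\Pi_j(a_j)}{Q_j}.
\end{equation}
All our bounds are expressed through the quantities
\begin{equation}
S_k=\Big(\sum_{j=1}^JQ_j^{-k/2}\Big)^{1/k},\qquad k=1,2,3,
\end{equation}
which are functions of $h_r$. The classical learning time is $\av{T}_c=\av{S_2^2}$. The Cauchy-Schwarz inequality and $S_3\le S_2$ give
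\begin{equation}\label{eq:CS}
\av{S_1}\le\sqrt{\av{T}_c\av{J}},\qquad \av{S_3}\le\sqrt{\av{T}_c}.
\end{equation}

\section{Quantum-enhanced exploration}\label{sec:qrl}

We write $f(a)$ as a bit string whose first bit tells whether $r(a)>0$. A \emph{call} to the environment is the unitary
\begin{equation}
\ket a\ket v\mapsto\ket a\ket{v\oplus f(a)}.
\end{equation}
It costs $\alpha_o=2$ epochs if the outcome is computed, copied and uncomputed \cite{Dunjko}. For binary rewards without percepts, it is a single epoch. From now on, the time $T$ of a quantum agent counts calls.

The state of the second register selects what a call does. With $\ket{0\cdots0}$ it reads the outcome, with $\ket{-+\cdots+}$ it flips the sign of the rewarded sequences, and with $\ket{+\cdots+}$ it is idle. Different branches of a superposition can therefore use the same call in different ways.

Fix a policy $\Pi$ with winning probability $Q=\sin^2\theta$, and define
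\begin{align}
\ket\psi&=\sum_a\sqrt{\Pi(a)}\ket a=\sin\theta\ket{\rm win}+\cos\theta\ket{\rm fail},\nonumber\\
\ket{\psi^\perp}&=\cos\theta\ket{\rm win}-\sin\theta\ket{\rm fail},
\end{align}
where $\ket{\rm win}$ and $\ket{\rm fail}$ are the normalized rewarded and unrewarded parts of $\ket\psi$. We abbreviate
\begin{equation}
\gamma=\cos2\theta,\quad\sigma=\sin2\theta,\quad
\tau=\frac1\sigma=\frac1{2\sqrt{Q(1-Q)}}.
\end{equation}
A Grover iteration is a sign flip followed by $2\ket\psi\bra\psi-1$. It uses one call and maps
\begin{equation}\label{eq:rot}
\ket\psi\mapsto\gamma\ket\psi+\sigma\ket{\psi^\perp},\quad
\ket{\psi^\perp}\mapsto-\sigma\ket\psi+\gamma\ket{\psi^\perp}.
\end{equation}

The usual difficulty is to know when to stop iterating. We avoid it with a position register $x\in\{0,\dots,X+1\}$. The state $\ket\psi$ enters at $x=1$. After each Grover iteration, the component along $\ket\psi$ moves one step to the right and its orthogonal complement moves one step to the left. This shift needs no call, because the agent knows $\ket\psi$. We call the process a \emph{pass} of length $X$. It is \emph{completed} on reaching $x=0$ and \emph{lost} on reaching $x=X+1$.

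A completed pass delivers $\ket{\psi^\perp}$. This state contains a rewarded sequence $a$ with probability
\begin{equation}\label{eq:deliver}
|\av{a|\psi^\perp}|^2=(1-Q)\,\Pi(a)/Q.
\end{equation}
As we will see, amplitude that is fed slowly into a long line is almost totally reflected, after an average of $\tau\approx1/(2\sqrt Q)$ calls, whatever the value of $Q$. Slow feeding takes time. However, the reflected amplitude also emerges slowly, so it is ready to be fed into the next pass.

\section{Description of the hybrid learning agent}\label{sec:agent}

The agent works in \emph{runs}, with a parameter $K=1,2,4,\dots$. Its quantum memory holds a countdown, the registers of one pass, and a \emph{log} of the passes completed in this run. The rewarded epochs of earlier runs and of the log determine the current policy, and hence $\ket\psi$. To \emph{start a pass} means to prepare
\begin{equation}
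\sum_{X=1}^K\sqrt{\mu(X)}\ket X\ket{x=1}\ket\psi,\quad
\mu(X)=\frac{X^3-(X-1)^3}{K^3}.
\end{equation}
A run consists of the following steps.

\begin{enumerate}
\item Start with an empty log and with the countdown in the normalized state $\sum_{n=1}^Kg(n)\ket n$, where $g(n)\propto\sin^2[\pi n/(K+1)]$.
\item Make one call, controlled coherently by the memory:
\begin{enumerate}
\item If the countdown is positive, idle and decrease it. When it reaches zero, start a pass.
\item If $1\le x\le X$, perform a Grover iteration and the shift of Sec.~\ref{sec:qrl}.
\item If $x=0$, read the outcome of the sequence $a$ in the action register and move $(X,a,f(a))$ into the log. If the stopping rule is now met, mark the run as finished. Otherwise, start a pass with the current policy.
\end{enumerate}
\item Measure only whether the run is finished, lost ($x=X+1$), or neither. In the last case, return to step 2.
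\item Measure the log and append its rewarded epochs to the rewarded history. If the run is finished, stop. If it is lost, double $K$ and begin a new run.
\end{enumerate}

Step 2 is an isometry. Indeed, a new pass enters $x=1$ in the state $\ket\psi$, whereas amplitude arriving from $x=2$ is orthogonal to $\ket\psi$, and the log records where each pass was started from. If the stopping rule refers to the unknown winning probability, we let the observer who times the agent test the log for it. The analysis is the same.

The agent never measures how many rewards it has found during a run. The random lengths make a pass fail with probability of order $(\tau/K)^3$. We will see that this ends a run just when its countdown has become too short, so that $K$ adjusts itself.

\section{Analysis of the hybrid agent}\label{sec:analysis}

We first reduce a run to a classical random process. From this we obtain the distribution of rewarded histories and the learning time. We then show that no agent does better, even if it may make errors.

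Let $U_n$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For a frequency $\omega\in[-\pi,\pi]$, put $p_n=(\sigma/\gamma)^2\,U_{n-1}(\cos\omega/\gamma)^2$ and
\begin{equation}\label{eq:ld}
\ell=\frac1{1+p_X},\qquad d=\ell\sum_{n=1}^X(1+p_n+p_{n-1}).
\end{equation}
These are the loss probability and the duration of a pass at frequency $\omega$. Let $\hat g(\omega)=\sum_ng(n)e^{-i\omega n}$. The next two lemmas are proven in Apps.~\ref{app:A} and \ref{app:B}.

\begin{lemma}\label{lem:classical}
Consider the following process. Draw $\omega$ once, with density $|\hat g(\omega)|^2/2\pi$. For each pass, draw $X$ from $\mu$ and charge $d$. With probability $\ell$, end the run as lost. Otherwise, charge $1$, draw $a$ with probability $|\av{a|\psi^\perp}|^2$, and continue as in step 2(c).

The final log and the way the run ends have the same joint distribution in this process as in a run of the agent. The average number of calls of the run is at most $K$ plus the average total charge.
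\end{lemma}

\begin{lemma}\label{lem:pass}
Let $\bar\ell$ and $\bar d$ be the averages of $\ell$ and $d$ over $X$, and let $m(\omega)=1+|K\sin\omega|^3$. For $0<Q\le2/5$ and all $\omega$ and $K$,
\begin{align}
\bar d&\le\tau(1-\bar\ell)+CKm(\omega)\,\bar\ell,\label{eq:dbound}\\
\bar\ell&\le Cm(\omega)\,(\tau/K)^3.\label{eq:lbound}
\end{align}
Moreover, $\av{m(\omega)}\le C$ for the frequency drawn in Lemma~\ref{lem:classical}.
\end{lemma}

\subsection{Distribution of rewarded histories}

\begin{theorem}\label{thm:same}
The hybrid agent stops with probability one, and its rewarded history has exactly the distribution $p(h_r)$ of the classical agent.
\end{theorem}

\begin{proof}
In the process of Lemma~\ref{lem:classical}, the distribution of $a$ depends only on the current policy, and a loss does not change the policy. We may therefore draw in advance the sequences $a$ of all completed passes, up to the point where the stopping rule is met. Call this list the \emph{script}. The runs work through the script in order, and a lost pass is attempted again in the next run.

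By Eq.~(\ref{eq:deliver}), each entry drawn under $\Pi_j$ is rewarded with probability $1-Q_j$, and in that case has the distribution $\Pi_j(a)/Q_j$. Unrewarded entries leave the policy unchanged. Thus the rewarded entries are distributed as in Eq.~(\ref{eq:ph}). Given $h_r$, the script contains on average $1/(1-Q_j)$ entries drawn under $\Pi_j$. In particular, it is finite.

Let $\tau^{(1)},\tau^{(2)},\dots$ be the values of $\tau$ along the script, and let $\Gamma^3=\sum_i(\tau^{(i)})^3$. Fix the script and all earlier runs. By Eq.~(\ref{eq:lbound}) and a union bound, a run with parameter $K$ is lost with probability at most
\begin{equation}\label{eq:runloss}
C(\Gamma/K)^3.
\end{equation}
This tends to zero as $K$ grows, so the agent reaches the end of the script with probability one.
\end{proof}

\subsection{Learning time}

\begin{theorem}\label{thm:time}
For every environment and every classical agent as in Sec.~\ref{sec:rl}, the average number of calls of the hybrid agent satisfies
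\begin{equation}\label{eq:main}
\av{T}_q\le\tfrac12\av{S_1}+C\av{S_3}+3\av{J}.
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
\av{T}_q\le\tfrac12\sqrt{\av{T}_c\av{J}}+C\sqrt{\av{T}_c}+3\av{J}.
\end{equation}
\end{theorem}

Hence $\alpha_s\to1/2$ whenever rewards are many and rare, that is, when $\av J\to\infty$ and $\av{T}_c/\av J\to\infty$. The agent uses no estimate of $Q_j$, $J$ or $\av T_c$.

\begin{proof}
Consider one run of the process in Lemma~\ref{lem:classical}. By Eq.~(\ref{eq:dbound}), a pass that is started has an average charge
\begin{equation}
\bar d+1-\bar\ell\le(\tau+1)(1-\bar\ell)+CKm(\omega)\bar\ell.
\end{equation}
The average total charge therefore does not decrease if we instead charge $\tau+1$ for each completed pass and $CKm(\omega)$ for each lost pass. A run contains at most one lost pass, and $\av{m(\omega)}\le C$. Adding the countdown and summing over runs, we find
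\begin{equation}\label{eq:split}
\av{T}_q\le\Big\langle\sum_i(\tau^{(i)}+1)\Big\rangle+C\Big\langle\sum_{\rm runs}K\Big\rangle.
\end{equation}

Given $h_r$, the first sum has the average
\begin{equation}
\sum_{j=1}^J\left[\frac{(1-Q_j)^{-3/2}}{2\sqrt{Q_j}}+\frac1{1-Q_j}\right]\le\frac{S_1}2+3J,
\end{equation}
where we used Eq.~(\ref{eq:Qrange}) and $(1-Q)^{-3/2}\le1+3Q$ for $Q\le2/5$.

For the second sum, fix a nonempty script. By Eq.~(\ref{eq:runloss}), every run with $K\ge C\Gamma$ is lost with probability at most $1/4$. Since $K$ only doubles from run to run, the average of $\sum_{\rm runs}K$ is at most $C\Gamma$. Given $h_r$, the average of $\Gamma^3$ is at most $CS_3^3$, so that of $\Gamma$ is at most $CS_3$. Averaging over $h_r$ with Theorem~\ref{thm:same} proves Eq.~(\ref{eq:main}). Equation~(\ref{eq:main2}) follows from Eq.~(\ref{eq:CS}).
\end{proof}

\subsection{Optimality}

The lower bounds hold already for independent searches. Fix integers $N_1,\dots,N_J\ge4$. The \emph{block environment} has the actions $(j,a)$ with $1\le j\le J$ and $1\le a\le N_j$, and no percepts. The action $(j,a)$ has reward $1$ if $a$ equals a hidden winner $w_j$, and reward $0$ otherwise. The winners are independent and uniformly distributed.

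The classical agent plays uniformly in block $j$ after $j-1$ rewards, and stops after $J$ rewards. Thus $Q_j=1/N_j$, and any agent that reproduces its rewarded history must output all the winners. We allow arbitrary quantum operations and measurements between calls, and the agent may decide at any time to stop.

\begin{theorem}\label{thm:lower}
Every quantum agent that outputs all winners of the block environment with certainty satisfies
\begin{equation}\label{eq:lower}
\av{T}\ge\frac12\sum_{j=1}^J\sqrt{N_j-1}+cS_3.
\end{equation}
\end{theorem}

The first term is at least $S_1/2-J$. Thus Theorem~\ref{thm:time} is optimal up to the constant in front of $S_3$ and a constant number of calls per reward. For $N_j=N$ we have $\av{T}_c=JN$, and the optimal time is
\begin{equation}\label{eq:law}
\tfrac12\sqrt{\av T_cJ}+\Theta\big(J^{1/3}\sqrt N\big)+O(J).
\end{equation}
Now consider an agent that finishes each search before it starts the next. It pays the bound for $J=1$ in every block, that is, at least $J(\frac12\sqrt{N-1}+c\sqrt N)$ in total. No choice of search routine can therefore bring the alternating scheme of Ref.~\cite{HW} down to $\alpha_s=1/2$.

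The proof first measures how much of each call is wasted. It then shows that, with little waste, a certain random phase must be nearly zero at all low frequencies. This is impossible because the phase depends nonlinearly on the frequency.

\begin{proof}
We may assume $\av T<\infty$. Keep each $w_j$ in a hidden register, initially in the uniform superposition $\ket{e_j}$, and purify the agent. Let $\Psi_t$ be the unnormalized part of the joint state that makes a $t$-th call, just before that call. Let $\Xi_t$ be the part that stops after exactly $t$ calls.

In the Hadamard basis of the reward bit, a call $O$ splits into an idle sector and sectors $(j,a)$. In sector $(j,a)$ it acts as $1-2\ket a\bra a$ on the $j$-th hidden register. The operations of the agent do not touch the hidden registers. Hence, for every operator $Z$ on these registers,
\begin{equation}\label{eq:step}
\bra{\Psi_{t+1}}Z\ket{\Psi_{t+1}}+\bra{\Xi_t}Z\ket{\Xi_t}=\bra{\Psi_t}OZO\ket{\Psi_t}.
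\end{equation}
Let $R_j=1-\ket{e_j}\bra{e_j}$, and let $b_j\in\{0,1\}$ be the result of measuring $R_j$ after the agent has stopped. Given the output, the $j$-th hidden register is in a basis state. Therefore $\av{b_j}=1-1/N_j$.

\emph{Waste.} Let $\sigma_j=2\sqrt{N_j-1}/N_j$ and $\tau_j=1/\sigma_j$. In sector $(j,a)$, define Hermitian operators $A$ and $B$ by
\begin{equation}\label{eq:AB}
2R_j-1=A-\sigma_jB,\qquad O(2R_j-1)O=A+\sigma_jB.
\end{equation}
Both left-hand sides square to the identity, so
\begin{equation}\label{eq:anti}
AB=-BA,\qquad A^2+\sigma_j^2B^2=1.
\end{equation}
The operator $\sigma_jB=OR_jO-R_j$ is the difference of two rank-one projectors onto vectors with overlap $1-2/N_j$. Thus the eigenvalues of $B$ are $1$, $-1$ and $0$.

Write $\Psi_t^{ja}$ for the part of $\Psi_t$ in sector $(j,a)$, and put
\begin{equation}
T_j=\sum_{t,a}\|\Psi_t^{ja}\|^2,\quad
D_j=\sum_{t,a}\bra{\Psi_t^{ja}}(1-B)\ket{\Psi_t^{ja}}\ge0.
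\end{equation}
Let $D$ be the sum of the $D_j$ and of the average number of idle calls. Summing Eq.~(\ref{eq:step}) over $t$ with $Z=R_j$ gives $T_j-D_j=\tau_j\av{b_j}=\frac12\sqrt{N_j-1}$. Consequently,
\begin{equation}
\av T=\frac12\sum_j\sqrt{N_j-1}+D.
\end{equation}
Let $\Lambda=(\sum_j\tau_j^3)^{1/3}\ge S_3/2$ and $\delta=D/\Lambda$. It remains to bound $\delta$ from below by a constant, and we may assume $\delta\le1$.

\emph{A nearly conserved phase.} For $0<\omega\le1/\Lambda$, define
\begin{align}
\phi_j(\omega)&=2\arctan[\tau_j\tan(\omega/2)],\\
\Theta(\omega)&=\sum_jb_j\phi_j(\omega)-\omega T.
\end{align}
Since $\tau_j\ge1$ and
\begin{equation}\label{eq:phiprime}
\phi_j'(\omega)=\frac{\tau_j}{1+(\tau_j^2-1)\sin^2(\omega/2)},
\end{equation}
we have $\phi_j\le\tau_j\omega\le1$. Take $Z=\prod_je^{i\phi_jR_j}$ in Eq.~(\ref{eq:step}), multiply by $e^{-i\omega t}$ and sum over $t$. This gives
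\begin{equation}\label{eq:char}
\av{e^{i\Theta(\omega)}}-1=\sum_{t\ge1}e^{-i\omega t}\bra{\Psi_t}(OZO-e^{i\omega}Z)\ket{\Psi_t}.
\end{equation}
In the idle sector, the operator in brackets has norm at most $\omega$. In sector $(j,a)$, it is the product of a unitary on the other hidden registers and
\begin{align}
&e^{-i\omega/2}e^{i\phi_j(A+\sigma_jB)/2}-e^{i\omega/2}e^{i\phi_j(A-\sigma_jB)/2}\nonumber\\
&\quad=2\sin\frac\omega2\left[-i\cos\frac{\phi_j}2\,(1-B)+\sin\frac{\phi_j}2\,A\right].\label{eq:M}
\end{align}
Here we used $(A\pm\sigma_jB)^2=1$ and $\sigma_j\tan(\phi_j/2)=\tan(\omega/2)$.

Let $P$ project onto the eigenvalue $1$ of $B$. Then $1-P\le1-B$, while Eq.~(\ref{eq:anti}) gives $PAP=0$ and $\|A\|\le1$. For any vector $\chi$ and any unitary $W$ on the other registers, it follows that
\begin{align}
|\bra\chi W(1-B)\ket\chi|&\le\bra\chi(1-B)\ket\chi,\\
|\bra\chi WA\ket\chi|&\le2\|\chi\|\,\|(1-P)\chi\|.
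\end{align}
We insert these bounds into Eq.~(\ref{eq:char}) and use the Cauchy-Schwarz inequality twice, together with $T_j\le\tau_j+D_j$:
\begin{align}
|\av{e^{i\Theta(\omega)}}-1|&\le\omega D+\omega\sum_j\phi_j\sqrt{T_jD_j}\nonumber\\
&\le2\omega D+\omega^2\Lambda^{3/2}\sqrt D\le3\sqrt\delta.
\end{align}
Since $|e^{i\Theta}-1|^2=2\,{\rm Re}(1-e^{i\Theta})$, this implies
\begin{equation}\label{eq:conc}
\big\langle|e^{i\Theta(\omega)}-1|\big\rangle\le\sqrt6\,\delta^{1/4}.
\end{equation}

\emph{Two frequencies.} Now fix $\omega=1/(2\Lambda)$. The stopping time cancels in
\begin{equation}
V=2\Theta(\omega)-\Theta(2\omega)=\sum_jb_j[2\phi_j(\omega)-\phi_j(2\omega)].
\end{equation}
The bracket equals $\int_0^\omega[\phi_j'(s)-\phi_j'(s+\omega)]\,ds$. On $[0,2\omega]$, the denominator in Eq.~(\ref{eq:phiprime}) lies between $1$ and $5/4$. The bracket therefore lies between $(4/5)^2$ and $1$ times
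\begin{equation}
\tau_j(\tau_j^2-1)\cdot2\sin^2(\omega/2)\sin\omega.
\end{equation}
As $\tau_j^2\ge4/3$ and $\omega\le1/2$, it lies between $0.07(\tau_j\omega)^3$ and $0.5(\tau_j\omega)^3$. With $\av{b_j}\ge3/4$, we obtain $0\le V\le1/16$ and $\av V\ge1/160$. Applying Eq.~(\ref{eq:conc}) at $\omega$ and at $2\omega$ yields
\begin{equation}
\frac1{320}\le\frac{\av V}2\le\big\langle|e^{iV}-1|\big\rangle\le3\sqrt6\,\delta^{1/4}.
\end{equation}
Hence $\delta\ge c$.
\end{proof}

\subsection{Agents that make errors}

One might hope to beat the constant $1/2$ by giving up certainty. The following theorem, proven in App.~\ref{app:C}, rules this out.

\begin{theorem}\label{thm:error}
An agent that makes at most $S_1/2-J-\Delta$ calls to the block environment, with $\Delta\ge0$, outputs all winners with probability at most $2e^{-3\Delta/S_3}$. If all $N_j=N$ and it makes at most $(1-\epsilon)J\sqrt N/2-J$ calls, with $0<\epsilon<1$, this probability is at most $\exp(-\frac53\epsilon^{3/2}J)$.
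\end{theorem}

This also shows that the time of our agent is concentrated. In the block environment its distribution does not depend on the winners, by symmetry. Put $T_0=S_1/2-J$. Theorem~\ref{thm:error} gives $\av{\max(T_0-T,0)}\le S_3$, and with Theorem~\ref{thm:time} we get $\av{\max(T-T_0,0)}\le C(S_3+J)$. By Markov's inequality, a fixed budget of $T_0+C(S_3+J)/\epsilon$ calls suffices with probability $1-\epsilon$.

Thus, for every fixed error probability in $(0,1)$, the query complexity of $J$ searches among $N$ items each is $\frac12J\sqrt N\pm O(J^{1/3}\sqrt N+J)$. For comparison, one search with small error takes about $\frac\pi4\sqrt N$ calls \cite{Zalka}.

\section{Conclusions and Outlook}\label{sec:end}

We have determined the optimal constant in the learning time of hybrid agents that reproduce the rewarded histories of a classical agent. When rewards are many and rare, each costs $1/(2\sqrt Q)$ calls. To leading order, the agent pays nothing for not knowing $Q$, for the dependence of each search on earlier ones, or for reproducing the classical distribution exactly. It does pay a constant factor if it measures every reward before it goes on.

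The gain has a price in hardware. The agent must update its policy in superposition and remain coherent over many rewards. In the alternating scheme, coherence beyond the duration of one search is of no use. It would be interesting to find the exact trade-off between coherence time and learning time in this longer regime.

We have not optimized the constants in front of $S_3$, so our bounds do not say from which $J$ onward the new agent wins in practice. The exact coefficient of $J^{1/3}\sqrt N$ in Eq.~(\ref{eq:law}) remains open, as does the term linear in $J$, which matters when rewards are frequent.

\appendix

\section{Reduction to a classical process}\label{app:A}

Here we prove Lemma~\ref{lem:classical}. We follow the unnormalized part of the state that has not yet ended the run.

Consider one pass with fixed log and length $X$. Let $u_x(t)$ and $z_x(t)$ be the amplitudes of $\ket\psi$ and $\ket{\psi^\perp}$ at position $x$ before call $t$. By Eq.~(\ref{eq:rot}), for $1\le x\le X$,
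\begin{align}
u_{x+1}(t+1)&=\gamma u_x(t)-\sigma z_x(t),\nonumber\\
z_{x-1}(t+1)&=\sigma u_x(t)+\gamma z_x(t),\label{eq:walk}
\end{align}
and $z_X=0$. This is a time-invariant linear system with input $u_1$ and outputs $z_0$ and $u_{X+1}$. For solutions proportional to $e^{i\omega t}$, it becomes
\begin{equation}\label{eq:transfer}
\begin{pmatrix}u_x\\z_{x-1}\end{pmatrix}=M\begin{pmatrix}u_{x+1}\\z_x\end{pmatrix},\quad
M=\frac1\gamma\begin{pmatrix}e^{i\omega}&\sigma\\\sigma&e^{-i\omega}\end{pmatrix}.
\end{equation}
Note that $\gamma=1-2Q\ge1/5$.

Without input, the amplitudes on the line evolve by a contraction. An eigenvector with an eigenvalue of modulus one would lose no norm, so it would have $u_{X+1}=z_X=0$, and it would vanish by Eq.~(\ref{eq:transfer}). All responses therefore decay exponentially. The Fourier transform of each amplitude is that of the input, multiplied by the solution of Eq.~(\ref{eq:transfer}) with $u_1=1$.

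To find this solution, first normalize it by $u_{X+1}=1$. Since $\det M=1$, we have $M^n=U_{n-1}M-U_{n-2}$ for $n\ge1$, with the polynomials evaluated at $\frac12{\rm tr}\,M=\cos\omega/\gamma$. Hence $|z_{X-n}|^2=p_n$. Equation~(\ref{eq:walk}) is a rotation, so $|u_x|^2-|z_{x-1}|^2$ does not depend on $x$. Hence $|u_{X-n+1}|^2=1+p_n$. After rescaling to $u_1=1$, we obtain
\begin{equation}\label{eq:stationary}
|u_{X+1}|^2=\ell,\quad|z_0|^2=1-\ell,\quad\sum_{x=1}^X(|u_x|^2+|z_x|^2)=d.
\end{equation}

Now consider the whole run. The first pass receives $\sqrt{\mu(X)}\,g$ as its input, up to a delay. Every later pass receives the output $z_0$ of exactly one earlier pass, delayed by one call and multiplied by $\av{a|\psi^\perp}\sqrt{\mu(X)}$. By induction, the input of the pass with length $X$ and log entries $(X_i,a_i)$ has the squared Fourier transform
\begin{equation}\label{eq:spectrum}
|\hat g(\omega)|^2\,\mu(X)\prod_i\mu(X_i)\,(1-\ell_i)\,|\av{a_i|\psi_i^\perp}|^2,
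\end{equation}
where $\ell_i$ and $\psi_i^\perp$ belong to the $i$-th pass. Divided by $2\pi$, this is the probability density that the classical process draws $\omega$ and reaches this pass.

The probability of a given ending is the squared amplitude at the corresponding exit, summed over time. The average number of calls is the squared amplitude on the countdown and on all positions $0\le x\le X$ of all passes, summed over time. The countdown contributes at most $K$. By Parseval's identity, each remaining sum is the integral of Eq.~(\ref{eq:spectrum}) against the corresponding quantity in Eq.~(\ref{eq:stationary}), with measure $d\omega/2\pi$. For a finished run, there is one more factor $|\av{a|\psi^\perp}|^2$ for the last entry. These integrals are the probabilities and the average charge of the classical process.

\section{Estimates for a single pass}\label{app:B}

Here we prove Lemma~\ref{lem:pass}. Recall that $\tau\ge1$, $\gamma\ge1/5$ and $X\le K$. Put $y=\tau^2\sin^2\omega$.

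\emph{Frequencies with $y\ge1$.} Then $|\cos\omega|\le\gamma$, so $|U_{n-1}(\cos\omega/\gamma)|\le n$ and $p_n\le25K^2\sin^2\omega$ for $n\le K$. Equation~(\ref{eq:ld}) gives $d\le K(1+50K^2\sin^2\omega)\,\ell$, which implies Eq.~(\ref{eq:dbound}).

\emph{Frequencies with $y<1$.} Write $|\cos\omega|=\gamma\cosh\kappa$ with $\kappa>0$, and let $\beta=1/(1-y)\ge1$. Then
\begin{equation}\label{eq:gap}
p_n=\beta\sinh^2n\kappa,\qquad\coth\kappa\le\tau\sqrt\beta.
\end{equation}
As $p_n$ increases with $n$, we have $d\le2K$. Summing Eq.~(\ref{eq:ld}) also gives
\begin{align}
d&=\frac{(1-\beta)X+\beta\coth\kappa\,\sinh X\kappa\,\cosh X\kappa}{1+\beta\sinh^2X\kappa}\nonumber\\
&\le\beta\coth\kappa\le\tau(1-y)^{-3/2}.\label{eq:dgap}
\end{align}

Next we bound the loss from below. The polynomial $U_{X-1}$ is nondecreasing on $[1,\infty)$, so $p_X$ is largest at $\omega=0$. There $\beta=1$ and $\kappa={\rm artanh}\,\sigma\le3/\tau$, because $\sigma^2\le24/25$. Thus $\ell\ge\cosh^{-2}3$ for all $X\le\tau$. The distribution $\mu$ gives these lengths the probability $\min(1,\lfloor\tau\rfloor/K)^3$. Therefore,
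\begin{equation}\label{eq:lowloss}
\bar\ell\ge c\min(1,\tau/K)^3.
\end{equation}

If $\tau\ge K$ or $y>1/2$, then Eq.~(\ref{eq:lowloss}) gives $m(\omega)\bar\ell\ge c$, and Eq.~(\ref{eq:dbound}) follows from $d\le2K$. If $\tau<K$ and $y\le1/2$, we use $(1-y)^{-3/2}\le1+4y$ in Eq.~(\ref{eq:dgap}) and $\tau^3\le CK^3\bar\ell$ to get
\begin{align}
\bar d&\le\tau+4\tau^3\sin^2\omega\nonumber\\
&\le\tau(1-\bar\ell)+K\bar\ell+CK(K\sin\omega)^2\bar\ell.
\end{align}
This completes the proof of Eq.~(\ref{eq:dbound}).

\emph{Upper bound on the loss.} If $y>1/2$, then $m(\omega)(\tau/K)^3\ge y^{3/2}\ge c$, and Eq.~(\ref{eq:lbound}) holds because $\bar\ell\le1$. If $y\le1/2$, then Eq.~(\ref{eq:gap}) gives $\kappa\ge\tanh\kappa\ge1/(\sqrt2\tau)$ and $\ell\le4e^{-2X\kappa}$. With $\mu(X)\le3X^2/K^3$, we obtain
\begin{equation}
\bar\ell\le\frac{12}{K^3}\sum_{X\ge1}X^2e^{-\sqrt2X/\tau}\le C(\tau/K)^3.
\end{equation}

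\emph{The countdown.} Extend $g$ by zero. Its normalization factor is at most $C/\sqrt K$. The function $\sin^2[\pi s/(K+1)]$ on $[0,K+1]$, extended by zero, has a continuous derivative and a second derivative bounded by $2\pi^2/(K+1)^2$. Thus $g$ has at most $K+2$ nonzero second differences, each of size at most $CK^{-5/2}$. Parseval's identity gives
\begin{equation}
\av{\sin^4\omega}\le\av{|1-e^{i\omega}|^4}\le CK^{-4},
\end{equation}
and hence $\av{m(\omega)}\le C$.

\section{Proof of Theorem~\ref{thm:error}}\label{app:C}

We use the notation of the proof of Theorem~\ref{thm:lower}, for an agent that makes exactly $T$ calls, some of which may be idle. For $0<\xi\le1/\max_j\tau_j$, define $\eta_j$ by $\sinh\eta_j=\tau_j\sinh\xi$, and let $Z=\prod_je^{2\eta_jR_j}$.

We claim that $OZO\le e^{2\xi}Z$. This is clear in the idle sector. In sector $(j,a)$, Eq.~(\ref{eq:AB}) shows that $e^{2\xi}Z-OZO$ is the product of a positive operator on the other registers and
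\begin{equation}
\cosh\eta_j+A\sinh\eta_j-B\cosh\xi.
\end{equation}
By Eq.~(\ref{eq:anti}),
\begin{equation}
(A\sinh\eta_j-B\cosh\xi)^2=\sinh^2\eta_j+B^2\le\cosh^2\eta_j,
\end{equation}
which proves the claim. The final expectation value of $Z$ is therefore at most $e^{2\xi T}$.

Every basis state $\ket w$ of the hidden registers satisfies $\ket w\bra w\le\bra wZ^{-1}\ket w\,Z$. Applying this to the part of the final state with output $w$, and summing over $w$, bounds the success probability by
\begin{equation}
e^{2\xi T}\prod_je^{-2\eta_j}\Big(1+\frac{e^{2\eta_j}-1}{N_j}\Big).
\end{equation}
We have $\tau_j\xi-(\tau_j\xi)^3/6\le\eta_j\le\tau_j\xi\le1$. It follows that $(e^{2\eta_j}-1)/N_j\le6.4\,\tau_j\xi/N_j\le2\xi$. The success probability is thus at most
\begin{equation}
\exp\Big[-2\xi\Big(\sum_j\tau_j-J-T\Big)+\frac{\xi^3\Lambda^3}3\Big].
\end{equation}
Finally, $\sqrt{N_j}/2\le\tau_j\le\sqrt{N_j/3}$. The first statement follows with $\xi=1/\Lambda$. For equal $N_j$, the inner bracket is at least $\epsilon J\tau_1$, and the second statement follows with $\xi=\sqrt\epsilon/\tau_1$.

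\end{document}
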